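# An Arcsine Law for the Learned Locations of Distributional Treatment-Effect Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-location kernel tests choose outcome locations by maximizing a ridge-stabilized power criterion, and the chosen locations are read as the places where two laws differ. We determine where such locations go for the Gaussian kernel. Let $J$ be the number of locations and $\tau$ the ridge, and let $J/\tau\to\infty$. For bounded scalar outcomes, only $(1+o(1))\log(J/\tau)/\{2\log\log(J/\tau)\}$ optimal locations are distinct, however many more are requested. They follow the arcsine law of the search interval, which does not depend on the position of the effect or on the confounding. In higher dimensions, the locations spread across a full diameter of the search ball. These conclusions hold for every localized effect on an analytic baseline at all but a thin set of power levels, and for almost every effect at all power levels. They also hold for locations learned from doubly robust scores. The fitted witness function does retain the position of the effect. The second moment of the efficient score is a Dirichlet form, and a maximum principle places the top level sets of the witness where treatment adds probability.

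## 1 Introduction

An analyst who rejects equality of two outcome distributions wants to know where they differ. Mean-embedding tests offer an answer by comparing kernel averages at finitely many locations [3]. Jitkrittum et al. [9] choose the locations to maximize a covariance-whitened power criterion, and display them as an explanation of the rejection. Zenati and Gretton [18] bring this construction to observational studies. Their DR-ME test whitens by the efficient covariance and reports the learned locations as coordinates of a causal discrepancy.

The guarantees in [9, 18], like those for learned deep outcome kernels [12], concern calibration and the value of the learning criterion. They do not concern the position of its maximizer. To our knowledge, it has remained unknown whether optimal locations settle where the laws differ.

We show that they do not, in the regime where the test approaches full efficiency. For scalar outcomes they are distributed like the Chebyshev nodes of the interval that the analyst chose to search. The reason is that whitening turns Gaussian features into a polynomial basis, with large coefficients of alternating sign. The ridge then favors the nodes that keep those coefficients smallest.

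Our analysis is related to optimal design and polynomial approximation. Choosing locations is a design problem with correlated errors, and for processes of finite smoothness good designs follow the signal [15, 17]. The Gaussian kernel behaves differently. Its link to polynomials is familiar when the bandwidth grows [11], whereas our bandwidth is fixed. We borrow three ideas. The passage from a ridge-penalized design to a total-variation penalty comes from Elfving [4] and Sagnol and Pauwels [16]. The potential-theoretic step is modeled on Kadec's theorem for alternation points [10] and its extensions [2]. Counting atoms by Jensen's formula follows the treatment of mixture likelihoods by Polyanskiy and Wu [14]. The general warning that whitened weights can select uninformative coordinates is discussed by Haufe et al. [6].

We make three contributions. First, we prove the arcsine law with the sharp number of distinct locations, and a one-sided version in every dimension. Second, we transfer these results to the empirical DR-ME criterion with estimated nuisances. Third, we show that the level sets of the fitted witness localize the effect under confounding, without any change to the learning step.

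Section 2 sets up the criterion. Section 3 states the arcsine law, and Section 4 treats learned locations. Section 5 gives the positive localization result. All proofs are in the appendix.

## 2 Finite-location criteria and the efficient witness

We observe $Z=(X,A,Y)$ with $A\in\{0,1\}$ and $Y\in\mathcal Y\subset\mathbb R^d$. Write $\pi(x)=P(A=1\mid X=x)$, and let $P_a(\cdot\mid x)$ be the law of $Y$ given $A=a$ and $X=x$. Locations range over a closed ball. After shifting and rescaling the outcome, the ball and the kernel are
$$
\mathbb B=\{v:|v|\le R\},\qquad k_v(y)=e^{-|v-y|^2/2}.
$$
We write $\gamma=k_0$.

**Assumption 2.1.** Consistency and conditional exchangeability hold, and $\pi$ is bounded away from $0$ and $1$. There are $c>0$, a density $\varphi$ and a set $\mathcal X_0$ with $P(X\in\mathcal X_0)>0$ such that $P_a(dy\mid x)\ge c\,\varphi(y)\,dy$ for $a\in\{0,1\}$ and $x\in\mathcal X_0$. One of the following holds.

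- **(B)** $\mathcal Y$ is bounded and $\varphi$ is uniform on some ball. Set $\beta=1$.
- **(U)** $\mathcal Y=\mathbb R^d$ and $\varphi$ is a centered isotropic Gaussian density. Set $\beta=1/2$.

Case (U) covers outcomes with additive Gaussian noise.

**Efficient scores.** For a bounded measurable feature $f$, let $\bar f_a(x)=\int f\,dP_a(\cdot\mid x)$ and $\mu(f)=\mathbb Ef(Y(1))-\mathbb Ef(Y(0))$. The doubly robust score is
$$
z_f=\frac{A}{\pi}\{f(Y)-\bar f_1\}-\frac{1-A}{1-\pi}\{f(Y)-\bar f_0\}+\bar f_1-\bar f_0 .
$$
It has mean $\mu(f)$, and its variance is the efficiency bound [5]. Define
$$
\langle f,h\rangle=\operatorname{Cov}(z_f,z_h),\qquad \|f\|^2=\langle f,f\rangle,\qquad \Lambda_\infty=\sup_f\{2\mu(f)-\|f\|^2\}.
$$
Thus $\Lambda_\infty$ is the largest squared signal-to-noise ratio of any feature. Also put
$$
\kappa(x)=\frac1{\pi(x)\{1-\pi(x)\}},\qquad Q_x=\{1-\pi(x)\}P_1(\cdot\mid x)+\pi(x)P_0(\cdot\mid x).
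$$

**Proposition 2.2 (Dirichlet form of the efficient score).** On any outcome space,
$$
\mathcal E(f):=\|f\|^2+\mu(f)^2=\mathbb E\big[\kappa(X)\operatorname{Var}_{Q_X}(f)\big].\tag{1}
$$
Under Assumption 2.1, $\Lambda_\infty<\infty$ and $C^{-1}\operatorname{Var}_\varphi(f)\le\|f\|^2\le C\sup_{\mathcal Y}|f|^2$.

Let $H$ be the Hilbert space obtained by completing the features under $\|\cdot\|$. There is a unique $g\in H$ with $\mu(f)=\langle g,f\rangle$ for all $f$, and $\|g\|^2=\Lambda_\infty$. We call $g$ the *efficient witness*.

**The DR-ME criterion.** For $V=(v_1,\dots,v_J)\in\mathbb B^J$, let $\mu_V=(\mu(k_{v_j}))_j$ and $\Sigma_V=(\langle k_{v_i},k_{v_j}\rangle)_{ij}$. The criterion of [18] is
$$
\mathcal P_\tau(V)=\mu_V^\top(\Sigma_V+\tau I_J)^{-1}\mu_V .
$$
With constant $X$ and $\pi=1/2$, it is the ridge-stabilized two-sample criterion of [9], up to scaling. Writing $f_{V,a}=\sum_ja_jk_{v_j}$ and completing the square gives
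$$
\Lambda_\infty-\mathcal P_\tau(V)=\min_{a\in\mathbb R^J}\mathcal L(V,a),\qquad \mathcal L(V,a)=\|g-f_{V,a}\|^2+\tau|a|^2 .\tag{2}
$$
The minimizer is $a=(\Sigma_V+\tau I_J)^{-1}\mu_V$, and we call the corresponding $f_{V,a}$ the *fitted witness*. The *power deficit* is
$$
D(J,\tau)=\Lambda_\infty-\max_{V\in\mathbb B^J}\mathcal P_\tau(V).
$$

## 3 Limiting geometry of optimal locations

Fix the law of $Z$. We consider sequences $(J,\tau)$ such that
$$
\lambda:=\frac{\tau}{J}\to0,\qquad \liminf\frac{J}{K^d/d!}>1,\qquad\text{where}\quad K:=\frac{\log(1/\lambda)}{2\beta\log\log(1/\lambda)} .\tag{3}
$$
This includes a fixed ridge with $J\to\infty$. It also includes a vanishing ridge with few locations: for scalar outcomes, $J$ can be smaller than $\log(1/\tau)$.

Let $\mathcal F_n=\{\gamma p:\deg p\le n\}$, and let $\Lambda_n$ be the supremum defining $\Lambda_\infty$, restricted to $\mathcal F_n$.

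**Proposition 3.1 (Optimal power).** Suppose Assumption 2.1 and (3) hold. For every $\epsilon\in(0,1)$ there is $c>0$ such that eventually
$$
\Lambda_{\lfloor(1-\epsilon)K\rfloor}-\lambda^c\ \le\ \max_V\mathcal P_\tau(V)\ \le\ \Lambda_{\lceil(1+\epsilon)K\rceil}+\lambda^c .
$$
In particular, $D(J,\tau)\to0$.

The optimized criterion therefore approaches full efficiency, at the pace of a weighted polynomial test of degree $K$. We call a sequence satisfying (3) *active* if, for every $\eta\in(0,1)$, eventually
$$
D(J,\tau\lambda^{-\eta})-D(J,\tau)\ge\lambda^\eta .\tag{4}
$$
This says that a polynomially larger ridge costs more than a polynomially small amount of power. Theorem 3.3 verifies the condition.

Let $\omega(dx)=dx/(\pi\sqrt{R^2-x^2})$ be the arcsine law on $[-R,R]$. For a unit vector $e$ and an interval $I$, let $N_{V,e}(I)$ be the number of distinct values $e^\top v_j$ in $I$.

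**Theorem 3.2 (Arcsine law).** Suppose Assumption 2.1 holds and $(J,\tau)$ is active. Let $V\in\mathbb B^J$ satisfy $\mathcal P_\tau(V)\ge\max\mathcal P_\tau-\lambda^c$ for some fixed $c>0$.

1. In every dimension there are unit vectors $e=e(V)$ such that, uniformly over intervals $I\subset[-R,R]$,
$$
N_{V,e}(I)\ge K\{\omega(I)-o(1)\}.
$$
2. Suppose also that $d=1$ and $V$ is a local maximizer of $\mathcal P_\tau$. Then $V$ has $(1+o(1))K$ distinct entries, and the uniform distribution on them converges weakly to $\omega$.

Both parts apply to every global maximizer. For scalar outcomes, an interval $S\subset[-R,R]$ receives a share $\omega(S)+o(1)$ of the distinct locations, whether it contains the whole effect or none of it. In dimension $d$, cover the effect by finitely many balls. If their radii sum to less than $R$, then at least a constant multiple of $K$ locations lie outside the cover.

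Some condition like (4) is necessary. If $g=k_v$ for some $v\in\mathbb B$, then placing all locations at $v$ has deficit at most $\lambda$. We now show that localized effects cannot behave this way.

Call the effect *localized on an analytic baseline* if $P_{Y(1)}\ne P_{Y(0)}$, the set $\mathcal Y$ is open and connected, and there are conditional densities $p_a(y\mid x)$ with the following properties.

- For all $x$, $p_1(\cdot\mid x)=p_0(\cdot\mid x)$ outside a fixed compact set $S\subset\mathcal Y$.
- For all $x$, $p_0(\cdot\mid x)$ is positive on $\mathcal Y$ and at least $c\varphi$.
- Each compact subset of $\mathcal Y$ has a complex neighborhood to which the $p_0(\cdot\mid x)$ extend holomorphically, with a bound uniform in $x$.

For example, $Y(0)$ can be a bounded function of $X$ plus Gaussian noise. The effect itself need not be smooth.

**Theorem 3.3 (Active sequences).** Suppose Assumption 2.1 holds.

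1. *Every localized effect.* Let the effect be localized on an analytic baseline, and fix $\tau>0$. Let $J(u)$ be the fewest locations with $D(J,\tau)\le u$. There is a set $E\subset(0,1)$ with $\int_Edu/u<\infty$ such that $(J(u),\tau)$ is active as $u\to0$ outside $E$.
2. *Almost every effect.* In case (B), let $O$ be any ball inside the support of $\varphi$. There is a uniformly bounded random $\xi\in C_c^\infty(O)$ with $\int\xi=0$ that has the following property. Fix any sufficiently small $s>0$. For $x\in\mathcal X_0$, add $s\pi(x)\xi\,dy$ to $P_1(\cdot\mid x)$ and subtract $s\{1-\pi(x)\}\xi\,dy$ from $P_0(\cdot\mid x)$. Then, almost surely, every sequence satisfying (3) is active for the perturbed law.

Part 2 is a genericity statement in the style of prevalence [8]. Starting from a null law, it gives effects supported in an arbitrarily small ball for which Theorem 3.2 holds along every sequence (3). Appendix C proves the results of this section.

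## 4 Locations learned from data

Following [18], nuisances are fitted on one split and locations are learned on an independent split of size $n_{\rm tr}$. Let $\hat\mu_V$ and $\hat\Sigma_V$ be the sample mean and covariance of the fitted scores, and let $\hat{\mathcal P}_\tau$ be the resulting criterion. For a learned $\hat V$, put
$$
\hat a=(\hat\Sigma_{\hat V}+\tau I_J)^{-1}\hat\mu_{\hat V},\qquad \hat f=f_{\hat V,\hat a}.
$$
We only need the entries to be uniformly accurate, at some deterministic rate $r$:
$$
\sup_{V\in\mathbb B^2}\big(|\hat\mu_V-\mu_V|+\|\hat\Sigma_V-\Sigma_V\|_F\big)=O_p(r).\tag{5}
$$
Under the assumptions of Theorem 4.1 in [18], its Lemmas F.3 and F.4 give (5) with $r=\sqrt{\log n_{\rm tr}/n_{\rm tr}}$ plus the nuisance rate.

**Theorem 4.1 (Arcsine law for learned locations).** Suppose Assumption 2.1, (3) and (5) hold. For some $c>0$, let $r\le\lambda^{1+c}$ and $\max\hat{\mathcal P}_\tau-\hat{\mathcal P}_\tau(\hat V)=O_p(\lambda^c)$. Then $\|\hat f-g\|\to0$ in probability. If $(J,\tau)$ is active, the following also hold.

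1. Part 1 of Theorem 3.2 holds for $\hat V$, with $o_p(1)$ in place of $o(1)$.
2. Suppose $d=1$ and $\hat V$ is a local maximizer of $\hat{\mathcal P}_\tau$. Suppose the fitted propensity is bounded away from $0$ and $1$, and the fitted regressions equal $\int k_v\,d\hat P_a(\cdot\mid x)$ for signed measures on $\mathcal Y$ of uniformly bounded total variation. Then part 2 of Theorem 3.2 holds for $\hat V$ in probability.

## 5 Localization by the fitted witness

Identity (1) shows that contracting the values of a feature cannot increase $\mathcal E$. This Markov property gives the witness a maximum principle, although the efficient covariance couples distant outcomes through $X$. For a feature $f$, define the effect of treatment on its superlevel sets by
$$
H_f(t)=P\{f(Y(1))>t\}-P\{f(Y(0))>t\}.
$$

**Theorem 5.1 (Level sets localize the effect).** Assume consistency, conditional exchangeability, overlap and $0<\Lambda_\infty<\infty$.

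1. On any outcome space, let $f$ be bounded with $\mu(f)>0$, and let $\operatorname{eff}(f)=\mu(f)^2/(\Lambda_\infty\|f\|^2)$. Then
$$
\int\max(-H_f,0)\,dt\le\frac{1-\sqrt{\operatorname{eff}(f)}}2\int|H_f|\,dt .
$$
2. Let $\mathcal Y\subset\mathbb R^d$ be bounded and open, with $0<b\le p_a(y\mid x)\le B$ on $\mathcal Y$. Let $\delta$ be the density of $P_{Y(1)}-P_{Y(0)}$. Fix a sufficiently small $u>0$, and let $S_f\subset\mathcal Y$ be a set of volume $u$ on which $f$ takes its largest values. As $\|f-g\|\to0$,
$$
\operatorname{vol}\Big\{y\in S_f:\ \delta(y)<\frac b{2B}\operatorname*{ess\,sup}\delta\Big\}\to0 .
$$

Part 1 is informative at every $J$, because the fitted witness has $\operatorname{eff}\ge\mathcal P_\tau(V)/\Lambda_\infty$. Part 2 applies to $\hat f$ by Theorem 4.1, and exchanging the arms gives the same statement for its lowest values. The fit whose locations follow the arcsine law thus also identifies regions where treatment adds and removes probability.

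## 6 Discussion

As Gaussian finite-location tests approach full efficiency, their locations behave as interpolation nodes for the efficient witness. In this regime, an explanation of a rejection should be based on the fitted witness and its level sets. The calibration results of [9, 18] are unaffected.

The results are asymptotic, and $K$ grows slowly. They do not cover one or two locations with a moderate ridge, a fixed finite dictionary, or a shrinking bandwidth. The arcsine law concerns distinct locations, which determine the unregularized test, and we do not describe their multiplicities. For $d\ge2$ we prove spreading along one direction, and the full limiting geometry remains open.

# Appendix

Appendix A fixes notation and states the classical results we use. Appendices B to E contain the proofs for Sections 2 to 5.

## A Notation and classical tools

Constants $C$ may change between occurrences and never depend on $J$, $\tau$ or a polynomial degree. Let $\Pi_n$ be the polynomials of degree at most $n$. For a multi-index $\alpha$, put $e_\alpha(y)=\gamma(y)y^\alpha/\alpha!$. Put $\sigma_n=n^{-\beta n}$, with $\sigma_0=1$. By the definition of $K$, for fixed $x>0$,
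$$
\sigma_n=\lambda^{x/2+o(1)}\quad\text{if } n\sim xK,\qquad C^K=\lambda^{-o(1)}.\tag{6}
$$
Let $E_n$ be the distance in $H$ from $g$ to $\mathcal F_n$, so that $E_n^2=\Lambda_\infty-\Lambda_n$.

For a signed measure $m$ on $\mathbb B$ with total variation $\|m\|_1$, define $f_m=\int k_v\,dm(v)$ and $L_m(q)=\int\gamma q\,dm$. Since $k_v(y)=\gamma(v)\gamma(y)e^{v^\top y}$,
$$
f_m=\sum_\alpha L_m(v^\alpha)\,e_\alpha .
$$
Let $f_m^{(n)}$ be the partial sum over $|\alpha|\le n$. A pair $(V,a)$ has the measure $m=\sum_ja_j\delta_{v_j}$, and Cauchy–Schwarz gives
$$
\lambda\|m\|_1^2\le\lambda|a|_1^2\le\tau|a|^2.\tag{7}
$$
For a linear functional $L$ on $\Pi_n$, let $|L|_n=\sup\{L(q):q\in\Pi_n,\ \sup_{\mathbb B}|\gamma q|\le1\}$.

We use four known facts.

**(T1) Coefficient bound.** For a fixed ball and $n\ge1$, the sum of the absolute monomial coefficients of $q\in\Pi_n$ is at most $C^n$ times its $L^2$ norm on the ball. This follows by expanding in Legendre polynomials on an inscribed cube.

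**(T2) Ridge decomposition** [13, Theorem 3.1]. Let $d\ge2$, and let $U_j$ be the orthonormal polynomials for the weight $(1-x^2)^{(d-1)/2}$ on $[-1,1]$. Every $q\in\Pi_n$ satisfies
$$
q(x)=\sum_{j\le n}c_j\int_{|e|=1}\Big(\int_{|y|\le1}q(y)U_j(e^\top y)\,dy\Big)U_j(e^\top x)\,de,
$$
where $c_j=O((j+1)^{d-1})$. The norms $\sup_{[-1,1]}|U_j|$ grow polynomially in $j$.

**(T3) Subharmonic compactness** [7, Theorem 4.1.9]. Let $u_i$ be subharmonic and locally uniformly bounded above on a domain. Either $u_i\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along such a subsequence, $\limsup\max_Fu_i\le\max_Fu$ for every compact $F$.

**(T4) Propagation of smallness** [1, Theorem 4, applied along a chain of balls]. Let $F\subset\mathbb R^d$ be the closure of a bounded connected open set containing a ball $O$. Let $\mathcal N$ be a complex neighborhood of $F$. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $\Psi$ on $\mathcal N$ satisfies
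$$
\sup_F|\Psi|\le C\,\|\Psi\|_{L^1(O)}^\theta\,\sup_{\mathcal N}|\Psi|^{1-\theta}.
$$

## B Proofs for Section 2

*Proof of Proposition 2.2.* Let $s_a^2(x)$ be the variance of $f$ under $P_a(\cdot\mid x)$. Then
$$
\mathbb E(z_f^2\mid X)=\frac{s_1^2}{\pi}+\frac{s_0^2}{1-\pi}+(\bar f_1-\bar f_0)^2,
$$
while the variance formula for a mixture gives
$$
\operatorname{Var}_{Q_X}(f)=(1-\pi)s_1^2+\pi s_0^2+\pi(1-\pi)(\bar f_1-\bar f_0)^2 .
$$
This proves (1) and the upper bound on $\|f\|$. It also shows that $\|f\|^2\ge\mathbb E(s_0^2+s_1^2)+\operatorname{Var}(\bar f_1-\bar f_0)$.

On $\mathcal X_0$ we have $c\int(f-\bar f_a)^2\varphi\le s_a^2$. This gives the lower bound on $\|f\|$, and also $(\bar f_1-\bar f_0)^2\le2(s_0^2+s_1^2)/c$ on $\mathcal X_0$. Therefore
$$
P(X\in\mathcal X_0)\,\mu(f)^2\le2\operatorname{Var}(\bar f_1-\bar f_0)+2\,\mathbb E\big[1_{\mathcal X_0}(\bar f_1-\bar f_0)^2\big]\le C\|f\|^2,
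$$
so $\Lambda_\infty<\infty$. ∎

## C Proofs for Section 3

### C.1 Polynomial features

**Lemma C.1.** We have $\sup_{\mathcal Y}|e_\alpha|\le C^{|\alpha|+1}\sigma_{|\alpha|}$. For all large $n$ and every $f=\sum_{|\alpha|\le n}b_\alpha e_\alpha$,
$$
|b_\alpha|\le C^n(\sigma_n\sigma_{|\alpha|})^{-1/2}\|f\|.\tag{8}
$$
Moreover, for every compact $F\subset\mathbb C^d$,
$$
\sup_F\Big|f-\int f\varphi\Big|\le C_F^n\|f\|.\tag{9}
$$

*Proof.* Write $l=|\alpha|$. The first claim follows from $\alpha!\ge C^{-l}l^l$, together with $|y|^l\le C^l$ in case (B) and $\gamma(y)|y|^l\le l^{l/2}$ in case (U).

For the rest, assume $\|f\|\le1$. Write $f=\gamma p$ and $t=\int f\varphi$. Proposition 2.2 gives $\|f-t\|_{L^2(\varphi)}\le C$.

*Case (B).* Let $G$ be the Taylor polynomial of $1/\gamma$ of degree $4n$. Its remainder is at most $C^nn^{-2n}$ on any fixed compact subset of $\mathbb C^d$. By (T1), the coefficients of $p-tG$ are at most $C^n(1+|t|n^{-2n})$.

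Choose $j$ with $n<2j\le n+2$. The coefficient of $y_1^{2j}$ in $p-tG$ is $-t/(2^jj!)$, and $2^jj!\le C^nn^{n/2}$. Hence $|t|\le C^nn^{n/2}$ for large $n$, and the coefficients of $p-tG$ are at most $C^n$. This gives (9). The coefficient of $y^\alpha$ in $G$ is at most $C^ll^{-l/2}$, so
$$
|b_\alpha|\le C^nl^l\big(1+n^{n/2}l^{-l/2}\big)\le C^nn^{n/2}l^{l/2}.
$$
This is (8).

*Case (U).* The weight $\gamma^2\varphi$ is a multiple of a Gaussian density. The explicit formula for Hermite polynomials shows that an orthonormal one of degree at most $n$ has $y^\alpha$-coefficient at most $C^n/\sqrt{\alpha!}$. Thus
$$
|b_\alpha|\le C^n\sqrt{\alpha!}\,\|f\|_{L^2(\varphi)} .
$$
For $M\ge1$, it follows that $|f|\le(CM)^ne^{-M^2n/2}\|f\|_{L^2(\varphi)}$ on the shell $M\sqrt n\le|y|\le2M\sqrt n$. For a large constant $M$, this is at most $(|t|+C)/2$. The shell has $\varphi$-probability at least $C^{-n}$, and $\|f-t\|_{L^2(\varphi)}\le C$, so $|t|\le C^n$. Hence $|b_\alpha|\le C^n\sqrt{\alpha!}\le C^n/\sigma_l$, which implies (8) and (9). ∎

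Summing the first bound of the lemma gives $\|f_m-f_m^{(n)}\|\le C^n\sigma_n\|m\|_1$. By (6),
$$
\|f_m-f_m^{(n)}\|\le\lambda^{\epsilon/2-o(1)}\qquad\text{if } n=\lceil(1+\epsilon)K\rceil\ \text{ and }\ \|m\|_1\le C\lambda^{-1/2}.\tag{10}
$$

**Lemma C.2 (Rounding).** Let $L$ be a linear functional on $\Pi_n$, and suppose $M:=\dim\Pi_n<J$. There is a pair $(V,a)$ whose measure $m$ satisfies
$$
L_m=L\ \text{ on }\Pi_n,\qquad \|m\|_1\le|L|_n,\qquad |a|^2\le\frac{|L|_n^2}{J-M}.
$$

*Proof.* We may assume $L\ne0$. The unit ball of $|\cdot|_n$ is the convex hull of the functionals $q\mapsto\pm\gamma(v)q(v)$, $v\in\mathbb B$. By Carathéodory's theorem in a supporting hyperplane, $L/|L|_n$ is a convex combination of at most $M$ of them, with weights $w_i>0$. Repeat the $i$th point $J_i=\lceil(J-M)w_i\rceil$ times, with coefficients $\pm|L|_nw_i/J_i$. Then $\sum J_i\le J$, and the unused locations receive coefficient zero. ∎

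By (3), there is $c_0>0$ such that, for all sufficiently small $\epsilon$ and $n=\lceil(1+\epsilon)K\rceil$, eventually $J-\dim\Pi_n\ge c_0J$. The pair in Lemma C.2 then has
$$
\tau|a|^2\le\lambda|L|_n^2/c_0.\tag{11}
$$

### C.2 Proof of Proposition 3.1

It suffices to treat small $\epsilon$. Let $n=\lceil(1+\epsilon)K\rceil$ and $l=\lfloor(1-\epsilon)K\rfloor$.

An optimal pair has $\mathcal L\le\Lambda_\infty$, so (7) and (10) apply to its measure. Hence $D(J,\tau)\ge E_n^2-\lambda^{\epsilon/3}$, which is the upper bound.

For the lower bound, let $f=\sum_{|\alpha|\le l}b_\alpha e_\alpha$ be the projection of $g$ on $\mathcal F_l$. Define $L$ on $\Pi_n$ by $L(v^\alpha)=b_\alpha$, with $b_\alpha=0$ for $|\alpha|>l$. By (8) and (T1),
$$
|L|_n\le C^n/\sigma_l=\lambda^{-(1-\epsilon)/2-o(1)}.
$$
The pair from Lemma C.2 has $f_m^{(n)}=f$. By (10) and (11), it has $\mathcal L\le E_l^2+\lambda^{\epsilon/3}$.

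Finally, $\bigcup_n\mathcal F_n$ is the span of the Hermite functions, which is dense in $C_0(\mathbb R^d)$. It is therefore dense in $L^2$ of the finite measure $\mathbb E[\kappa(X)Q_X]$. That norm dominates $\|\cdot\|$ by (1), so $E_n\to0$. ∎

### C.3 Measures with an abrupt moment transition

**Lemma C.3.** Let $K\to\infty$, and let $l,n$ be integers with $l/K\to1$ and $n/K\to1$. Let $\nu=\nu_K$ be finitely supported signed measures on $[-1,1]$ with $\|\nu\|_1\le1$. Suppose that

- $\max_{j\le l}|\int x^j\,d\nu|^{1/K}\to0$, and
- $|\int q\,d\nu|\ge e^{-o(K)}$ for some polynomial $q$ of degree at most $n$ with $\sup_{[-1,1]}|q|\le1$.

Let $\omega_1$ be the arcsine law on $[-1,1]$. Then every open interval $I\subset[-1,1]$ satisfies
$$
\liminf\frac{\#(I\cap\operatorname{supp}\nu)}K\ge\omega_1(I).
$$

*Proof.* Let $t_j=\int T_j\,d\nu$, where $T_j$ is the Chebyshev polynomial. Then $|t_j|\le1$. The absolute coefficients of $T_j$ sum to at most $3^j$, so $\max_{j\le l}|t_j|^{1/K}\to0$. The Chebyshev coefficients of $q$ are at most $2$, so $\max_{j\le n}|t_j|\ge e^{-o(K)}$.

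On the punctured unit disc, define
$$
h(\zeta)=t_0+2\sum_{j\ge1}t_j\zeta^j,\qquad u_K=K^{-1}\log|h|-\log|\zeta| .
$$
The function $u_K$ is subharmonic. The upper bounds on $t_j$ give $u_K\le o(1)$ locally uniformly. Cauchy's inequality and the lower bound give $\max_{|\zeta|=1/2}u_K\ge-o(1)$. By (T3), every subsequence has a further subsequence whose limit is subharmonic, nonpositive, and zero somewhere on $|\zeta|=1/2$. The maximum principle forces that limit to vanish. Thus $u_K\to0$ in $L^1_{\rm loc}$.

For $z\notin[-1,1]$, let $\zeta(z)=z-\sqrt{z^2-1}$, with the branch chosen so that $|\zeta|<1$. The generating function of the $T_j$ gives
$$
\mathcal C(z):=\int\frac{d\nu(x)}{z-x}=\frac{h(\zeta(z))}{\sqrt{z^2-1}} .
$$
Hence $K^{-1}\log|\mathcal C|\to\log|\zeta|$ in $L^1_{\rm loc}(\mathbb C\setminus[-1,1])$.

Pass to a subsequence realizing the lower limit. We may assume that $I$ contains at most $2K$ atoms, and that their counting measure divided by $K$ converges weakly to a measure $\varrho$ on $\bar I$. Let $P$ be the monic polynomial with a simple zero at each atom in $I$. Let $O$ be the open disc with diameter $I$.

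The function $P\mathcal C$ is holomorphic on $O$ and at most $C\,4^K$ on each compact subset. Off the real axis,
$$
K^{-1}\log|P\mathcal C|\ \to\ \log|\zeta(z)|+\int\log|z-x|\,d\varrho(x)\qquad\text{in }L^1_{\rm loc}.
$$
By (T3), the right side agrees almost everywhere with a subharmonic function on all of $O$. Its distributional Laplacian is $2\pi(\varrho-\omega_1)$, because $-\log|\zeta|$ is the Green function of the complement of $[-1,1]$. Therefore $\varrho(\bar I)\ge\varrho(I)\ge\omega_1(I)$. ∎

### C.4 Proof of Theorem 3.2

Steps 1 to 4 apply to any pair with
$$
\mathcal L(V,a)\le D(J,\tau)+\lambda^c.\tag{12}
$$
Let $m$ be its measure, and let $T=\tau|a|^2$. Then $T\le C$, $\|f_m\|\le C$ and $\|m\|_1\le C\lambda^{-1/2}$.

**Step 1: the penalty is not polynomially small.** Using the same pair with a larger ridge gives
$$
D(J,\tau\lambda^{-\eta})\le D(J,\tau)+\lambda^c+\lambda^{-\eta}T .
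$$
By (4), eventually $T\ge\lambda^\eta(\lambda^\eta-\lambda^c)$. Since $\eta$ can be arbitrarily small, $T=\lambda^{o(1)}$.

**Step 2: the measure is visible at degree $(1+\epsilon)K$.** Fix a small $\epsilon$, and let $n=\lceil(1+\epsilon)K\rceil$. Apply Lemma C.2 to $L_m$. The resulting measure $m'$ has $\|m'\|_1\le\|m\|_1$ and $f_{m'}^{(n)}=f_m^{(n)}$. By (10) and (11),
$$
D(J,\tau)\le\|g-f_m\|^2+\lambda^{\epsilon/3}+\lambda|L_m|_n^2/c_0 .
$$
Combining this with (12) and Step 1 gives $\lambda|L_m|_n^2\ge c_0T/2$ eventually. By (7) and $|L_m|_n\le\|m\|_1$,
$$
|L_m|_n\ge\sqrt{c_0/2}\,\|m\|_1,\qquad \|m\|_1=\lambda^{-1/2+o(1)}.\tag{13}
$$

**Step 3: the measure is invisible at degree $(1-3\epsilon)K$.** Let $l=\lfloor(1-3\epsilon)K\rfloor$. By (10), $\|f_m^{(n)}\|\le C$. Applying (8) and then (13),
$$
\max_{|\alpha|\le l}|L_m(v^\alpha)|\le C^n(\sigma_n\sigma_l)^{-1/2}=\lambda^{-1/2+\epsilon/2-o(1)}\le e^{-K/\epsilon}\|m\|_1\tag{14}
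$$
eventually. The last inequality uses $K=o(\log(1/\lambda))$.

**Step 4: projection.** For each small fixed $\epsilon$, the first inequality in (13) and the outer inequality in (14) hold eventually. They therefore also hold when $\epsilon\to0$ slowly enough. Then $l/K\to1$ and $n/K\to1$.

By (13), some $q_0\in\Pi_n$ has $\sup_{\mathbb B}|q_0|\le C$ and $L_m(q_0)\ge\|m\|_1$. For $d\ge2$, apply (T2) to $q_0(R\,\cdot)$. It yields a unit vector $e$ and a univariate polynomial $q$ of degree at most $n$ such that
$$
\sup_{[-1,1]}|q|\le1,\qquad \big|L_m\big(q(e^\top v/R)\big)\big|\ge n^{-C}\|m\|_1 .
$$
For $d=1$ this is immediate.

Let $\nu$ be the image of $\gamma m/\|m\|_1$ under $v\mapsto e^\top v/R$. By (14), its moments of order at most $l$ are bounded by $C^Ke^{-K/\epsilon}$. Lemma C.3 applies, and it gives part 1 for each interval. The bound is uniform over intervals because $\omega$ has a continuous distribution function.

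**Step 5: counting the locations.** Let $d=1$, let $V$ be a local maximizer, and let $a$ minimize (2). Define
$$
\mathcal R(h)=\mu(h)-\langle f_m,h\rangle,\qquad \psi(v)=\mathcal R(k_v).
$$
Then $|\mathcal R(h)|\le C\sup_{\mathcal Y}|h|$. By Lemma C.1,
$$
\psi(v)=\gamma(v)\sum_{j\ge0}\mathcal R(e_j)v^j,\qquad |\mathcal R(e_j)|\le C^{j+1}j^{-\beta j}.
$$
Hence $\Xi=\psi'/\gamma$ is entire, and $|\Xi(v)|\le e^{CK}$ for complex $|v|\le2K^\beta$.

The normal equations are $\tau a_j=\psi(v_j)$. Since $a\ne0$, the zeros of $\psi$ are isolated. If some $a_j$ were zero, we could move $v_j$ slightly to a point where $\psi\ne0$ and then optimize $a_j$. This would strictly increase the criterion, so every $a_j$ is nonzero. At an interior location, local optimality gives $0=\partial\mathcal L/\partial v_j=-2a_j\psi'(v_j)$. Every interior location is therefore a zero of $\Xi$.

By Step 1,
$$
\max_j\psi(v_j)^2\ge\tau^2|a|^2/J=\lambda T=\lambda^{1+o(1)}.
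$$
By (14) with $\alpha=0$, the $a_j$ take both signs, so $\psi$ vanishes somewhere in $[-R,R]$. The mean value theorem now gives $v_0\in[-R,R]$ with $|\Xi(v_0)|\ge\lambda^{1/2+o(1)}$.

Apply Jensen's formula on the disc of radius $K^\beta$ about $v_0$. The number of zeros of $\Xi$ within distance $2R$ of $v_0$ is at most
$$
\frac{CK+\{1/2+o(1)\}\log(1/\lambda)}{\log\{K^\beta/(2R)\}}=(1+o(1))K .
$$
Including the endpoints, there are at most $(1+o(1))K$ distinct locations. Together with part 1, this proves part 2. ∎

### C.5 Proof of Theorem 3.3, part 1

**The witness cannot be approximated at a factorial rate.** We first show that $E_n\ge n^{-o(n)}$. Suppose instead that $E_n\le n^{-cn}$ along a subsequence. Let $f_n$ be the projection of $g$ on $\mathcal F_n$, minus its $\varphi$-mean.

Write $q(\cdot\mid x)$ for the density of $Q_x$ and $Q_xf$ for $\int f\,dQ_x$. Put
$$
W(y)=\mathbb E[\kappa\,q(y\mid X)],\qquad W_0(y)=\mathbb E[\kappa\,p_0(y\mid X)].
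$$
Every $q(\cdot\mid x)$ dominates a fixed multiple of $\varphi$, so $(Q_xf-\int f\varphi)^2\le C\operatorname{Var}_{Q_x}(f)$. Consequently,
$$
\int\Big(f-\int f\varphi\Big)^2W\le C\,\mathcal E(f)\le C\|f\|^2 .
$$
Thus $f_n$ converges in $L^2(W)$ to a function $g_0$, and $Q_Xf_n\to Q_Xg_0$ in $L^2$.

Define
$$
\Psi_n(y)=\mathbb E\big[\kappa\,p_0(y\mid X)\{f_n(y)-Q_Xf_n\}\big].
$$
If $|h|\le1$ and $h$ vanishes on $S$, then $\mu(h)=0$. The bilinear form of (1) then gives
$$
\Big|\int h\Psi_n\Big|=|\mathcal E(f_n,h)|=|\langle f_n-g,h\rangle|\le CE_n .\tag{15}
$$
So $\|\Psi_n\|_{L^1(O)}\le Cn^{-cn}$ on a ball $O$ with closure in $\mathcal Y\setminus S$. By (9), $\Psi_n$ is holomorphic and at most $C^n$ near each compact subset of $\mathcal Y$. By (T4), $\Psi_n\to0$ locally uniformly on all of $\mathcal Y$, including $S$. Therefore
$$
g_0(y)=\mathbb E\big[\kappa\,p_0(y\mid X)\,Q_Xg_0\big]\big/W_0(y)\tag{16}
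$$
almost everywhere. We use this continuous version of $g_0$.

Let $M=\max_Sg_0$ and $h=\min\{(g_0-M)_+,1\}$. Letting $n\to\infty$ in (15) gives $\mathcal E(g_0,h)=0$. Since $h$ is a nondecreasing $1$-Lipschitz function of $g_0$, we have $\mathcal E(h)\le\mathcal E(g_0,h)=0$. Thus $h$ is constant, and it vanishes on $S$. So $g_0\le M$ on $\mathcal Y$.

At a maximizer of $g_0$, (16) forces $Q_Xg_0=M$ almost surely. Hence $g_0\equiv M$. Then $g=0$ in $H$, which contradicts $P_{Y(1)}\ne P_{Y(0)}$.

**The exceptional levels.** Write $D_J=D(J,\tau)$, which is nonincreasing in $J$. By the bound just proved and Proposition 3.1, $D_J=J^{-o(1)}$ and $D_J\to0$. In particular, $J(u)\to\infty$.

Apply Lemma C.2 to an optimal pair for $(J,2\tau)$, with $n=\lceil2K\rceil$ and $\lceil2J/3\rceil$ locations. Since $\lceil2J/3\rceil-\dim\Pi_n\ge J/2$ for large $J$, (7) and (10) give
$$
D_{\lceil2J/3\rceil}\le D(J,2\tau)+J^{-1/3}.\tag{17}
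$$

For large $i$, let $J_i=\lceil(4/3)^i\rceil$ and $\theta_i=i^{-2}D_{J_{i+1}}$, so that $\theta_i=J_i^{-o(1)}$. Call $J\in[J_i,J_{i+1})$ *bad* if $D(J,2\tau)-D_J<\theta_i$. Any sequence $J\to\infty$ that avoids bad values is active. Let $E$ be the set of $u\in(0,1)$ for which $J(u)$ is bad.

Let $J$ be the largest bad value in block $i$, if there is one. Then $\lceil2J/3\rceil\le J_i-1$, so (17) gives $D_{J_i-1}\le D_J+2\theta_i$. The part of $E$ arising from this block lies in $[D_J,D_{J_i-1})$. Its logarithmic measure is at most $2\theta_i/D_{J_{i+1}}=2i^{-2}$, which is summable. ∎

### C.6 Proof of Theorem 3.3, part 2

Choose a nonzero $\chi\in C_c^\infty(O)$ with $\chi\ge0$. Let $\varepsilon_{i,\alpha}$ be independent and uniform on $[-1,1]$. For a sufficiently small constant $r_0>0$, define
$$
\xi=\sum_{i=1}^d\partial_i\Big(\chi\sum_\alpha\varepsilon_{i,\alpha}\,r_0^{|\alpha|}y^\alpha\Big).
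$$
This function is smooth, uniformly bounded, and has integral zero. For small $s$, the perturbed law satisfies Assumption 2.1. The perturbation leaves each $Q_x$ unchanged, so $\mathcal E$ is not random. It adds $sP(X\in\mathcal X_0)\int f\xi$ to $\mu(f)$.

The form $\mathcal E$ is positive definite on $\mathcal F_n$, because no nonzero element of $\mathcal F_n$ is constant on a ball. Choose $u_n\in\mathcal F_n$ with $\mathcal E(u_n)=1$ that is $\mathcal E$-orthogonal to $\mathcal F_{n-1}$. Write $\partial_iu_n=\gamma q_i$, and let $|q_i|_1$ be the sum of the absolute coefficients of $q_i\in\Pi_{n+1}$.

By (1), $\mathcal E(u_n)$ is at most a constant times the squared oscillation of $u_n$ on the bounded set $\mathcal Y$. Hence $|q_i|_1\ge C^{-n}$ for some $i$. For that $i$, (T1) gives
$$
C^{-n}|q_i|_1^2\le\int\chi\gamma q_i^2\le|q_i|_1\max_{|\alpha|\le n+1}\Big|\int\chi\,y^\alpha\,\partial_iu_n\Big| .
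$$
After integration by parts, some $\varepsilon_{i,\alpha}$ therefore enters $\mu(u_n)$ with a coefficient of size at least $C^{-n}$. Conditioning on the other variables gives $P\{|\mu(u_n)|\le(2C)^{-n}\}\le2^{-n}$. By Borel–Cantelli, almost surely $|\mu(u_n)|\ge(2C)^{-n}$ for all large $n$.

Let $\Gamma_n=\sup_{\mathcal F_n}\mu(f)^2/\mathcal E(f)$. Then $\Lambda_n=\Gamma_n/(1-\Gamma_n)$, so for all large $n$,
$$
\Lambda_n-\Lambda_{n-1}\ge\Gamma_n-\Gamma_{n-1}\ge\mu(u_n)^2\ge C^{-n}.
$$

Fix $\eta\in(0,1)$. Replacing $\tau$ by $\tau\lambda^{-\eta}$ multiplies $K$ by $1-\eta+o(1)$. Apply Proposition 3.1 to both ridges, with $\epsilon$ so small that $(1+\epsilon)(1-\eta)<1-\epsilon$. The left side of (4) is then at least $C^{-K}-\lambda^{c'}$ for some $c'>0$. By (6), this is $\lambda^{o(1)}$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* Let
$$
\mathcal Q(V,a)=2a^\top\mu_V-a^\top\Sigma_Va-\tau|a|^2=\Lambda_\infty-\mathcal L(V,a),
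$$
and let $\hat{\mathcal Q}$ be its empirical version. By (5) and (7), uniformly over all pairs,
$$
|\hat{\mathcal Q}-\mathcal Q|\le O_p(r)\big(2|a|_1+|a|_1^2\big)\le O_p(\lambda^c)\big(1+\tau|a|^2\big).
$$
We have $\hat{\mathcal Q}(\hat V,\hat a)\ge0$ and $\mathcal Q\le\Lambda_\infty-\tau|a|^2$, so $\tau|\hat a|^2\le\Lambda_\infty+o_p(1)$. A population optimizer has penalty at most $\Lambda_\infty$. Comparing the two pairs gives
$$
\mathcal L(\hat V,\hat a)\le D(J,\tau)+O_p(\lambda^c).
$$
Proposition 3.1 now gives $\|\hat f-g\|\to0$ in probability. Also, (12) holds with exponent $c/2$ with probability tending to one. Steps 1 to 4 of Appendix C.4 apply to every sequence of such pairs, and hence uniformly over them. This proves part 1.

Under the conditions of part 2, the fitted score $\hat z_h$ is linear in $h$ and bounded by $C\sup_{\mathcal Y}|h|$. Let $\mathcal R(h)$ be the sample mean of $\hat z_h$ minus its sample covariance with $\hat z_{\hat f}$. The sample variance of $\hat z_{\hat f}$ is at most $\hat{\mathcal P}_\tau(\hat V)\le\Lambda_\infty+o_p(1)$. By Cauchy–Schwarz, $|\mathcal R(h)|\le C\sup_{\mathcal Y}|h|$ with probability tending to one. The empirical optimality conditions are those of Step 5 for this $\mathcal R$, so that step applies unchanged. ∎

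## E Proofs for Section 5

*Proof of Theorem 5.1, part 1.* Let $\psi(t)=\int_0^t\operatorname{sign}H_f$. Then
$$
\mu(\psi\circ f)=\int|H_f|\ge\int H_f=\mu(f)>0 .
$$
Since $\psi$ is $1$-Lipschitz, (1) gives $\mathcal E(\psi\circ f)\le\mathcal E(f)$. Subtracting the squared means yields $\|\psi\circ f\|\le\|f\|$. Therefore $(\int|H_f|)^2\le\Lambda_\infty\|f\|^2$, that is, $\int H_f\ge\sqrt{\operatorname{eff}(f)}\int|H_f|$. The claim follows from $2\max(-H_f,0)=|H_f|-H_f$. ∎

*Proof of part 2.* The density bounds identify $H$ with $L^2(\mathcal Y)$ modulo constants. For every $h$ we have $\mathcal E(g,h)=(1+\Lambda_\infty)\mu(h)$. With $q$ the density of $Q_x$, this says
$$
(1+\Lambda_\infty)\,\delta(y)=\mathbb E\big[\kappa\,q(y\mid X)\{g(y)-Q_Xg\}\big]\quad\text{a.e.}
$$
The function $W(y)=\mathbb E[\kappa\,q(y\mid X)]$ is bounded above and away from zero, while $\delta$ and $Q_Xg$ are bounded. Hence $g$ is bounded.

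Let $g^*=\operatorname{ess\,sup}g$ and $G(y)=\mathbb E[\kappa\,q(y\mid X)(g^*-Q_Xg)]$. Then
$$
(1+\Lambda_\infty)\,\delta=G-W\,(g^*-g)\le G .
$$
Because $b\le q\le B$ and $g^*-Q_Xg\ge0$, we have $\inf G\ge(b/B)\sup G$. It follows that
$$
\delta\ge\frac bB\operatorname*{ess\,sup}\delta-C(g^*-g)\quad\text{a.e.}
$$
Choose $\eta>0$ so that $\delta\ge\frac b{2B}\operatorname{ess\,sup}\delta$ almost everywhere on $\{g\ge g^*-2\eta\}$. Take $u\le\operatorname{vol}\{g\ge g^*-\eta\}$.

After adding a constant to $f$, we have $|f-g|<\eta/2$ outside a set $N$ of vanishing volume. Suppose $S_f\setminus N$ contains a point with $g<g^*-2\eta$. Then $f$ is larger on $\{g\ge g^*-\eta\}\setminus N$ than at that point, so $S_f$ contains this whole set, whose volume is at least $u-o(1)$. Whether or not such a point exists, $\operatorname{vol}(S_f\cap\{g<g^*-2\eta\})\to0$. ∎
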